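\documentclass{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\LG}{L\mathbb{G}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bs}{{\bar{s}}}
\DeclareMathOperator{\id}{Id}

\title{A Midpoint Argument for Discrete-Time Models of \\ Implicit Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sampled-data model of a port-Hamiltonian system with holonomic constraints can be built by placing an
unconstrained method of order $s$ between two constraint impulses. A theorem of Casta\~nos, Michalska, Gromov
and Hayward states that the model has order $\min(s,2)$ and inherits symmetry and port-Hamiltonian structure
from the unconstrained method. A short proof is given here. A projection removes the impulses, after which the
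model is seen to satisfy the implicit midpoint rule up to the required error. The data are assumed smooth, the
constraints independent and the Hessian of the Hamiltonian in the momenta positive definite. Estimates hold on
compact sets for small steps, and the modified system is understood as a formal power series.
\end{abstract}

\begin{keywords}
 port-Hamiltonian systems, holonomic constraints, RATTLE, backward error analysis, sampled-data systems
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A Midpoint Argument}{Discrete-Time Models of Implicit port-Hamiltonian Systems}

\section{Introduction}

Port-Hamiltonian (PH) systems describe mechanisms that exchange energy with their surroundings through inputs and
outputs. In Cartesian coordinates their energy is usually simple, but their motion is subject to algebraic
constraints. To discretize such an \emph{implicit} system one can apply an impulse along the constraint forces,
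take one step of a method that ignores the constraints, and apply a second impulse. The two impulses are
chosen so that the final state is admissible. This construction, which contains the RATTLE algorithm, is due to
Reich~\cite{reich1996} for systems without ports. Casta\~nos, Michalska, Gromov and Hayward carried it over to PH
systems and established its order, symmetry and PH structure~\cite[Theorem~4.2]{castanos2015}.

The delicate assertion is the order. An impulse moves the position only after multiplication by the step $h$,
so solving for it loses a power of $h$, and one has to show that this loss does not reach the final state. The proof
in~\cite{castanos2015}, modeled on~\cite{reich1996}, represents each impulse as the flow of a vector field with
modified multipliers. It then applies the Baker--Campbell--Hausdorff (BCH) formula twice for $s=1$ and twice for $s=2$,
expands the commutators, and estimates the sum and the difference of the multipliers. For RATTLE itself there is a
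shortcut, since a consistent symmetric method has order at least two~\cite[\S~VII.1]{hairer}, but it requires
symmetry. McLachlan, Modin, Verdier and Wilkins~\cite{mclachlan2014} give a geometric analysis for general
underlying methods and coisotropic constraints, without ports. Their convergence statement is for order at least one.

\subsection*{Contribution}
We prove all three parts of~\cite[Theorem~4.2]{castanos2015}, for smooth data and under the same two assumptions
(Theorem~\ref{thm:main}). The step we believe to be new is the proof of the order. One Taylor expansion about the
middle of the sampling interval is applied first to the constraint function and then to a projection that is
constant along the impulses. This treats every $s$ at once, whether or not the method is symmetric. It needs no
BCH formula, commutators, modified vector fields or comparison of multipliers.

No result of~\cite{castanos2015} or~\cite{reich1996} is used. We also prove two points that~\cite{castanos2015}
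takes for granted: the impulses exist for small steps, and the formal modified Hamiltonian is defined on the entire
phase space.

The other ingredients are known, and we include their short proofs. The projection and its relation to the
constrained dynamics come from~\cite[Corollary~2.9 and Proposition~3.9]{mclachlan2014}; here the projection is
also needed at positions that violate the constraints. The solvability and symmetry arguments are the usual ones for
RATTLE~\cite{hairer,mclachlan2014}, and the treatment of the impulses in part~(iii) is the one-form version of a
computation of Leimkuhler and Skeel~\cite{leimkuhler1994}. That an exact symplectic method has a global modified
Hamiltonian is standard; see~\cite{modin2011} for the statement and~\cite{colombo2026} for a recent treatment by the
logarithm of the pull-back, which is the device used below. For constrained partitioned Runge--Kutta methods a global
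modified Hamiltonian was obtained by Hairer~\cite{hairer2003}.

\subsection*{Paper structure}
Sections~\ref{sec:pH} and~\ref{sec:methods} fix the definitions concerning systems and methods, respectively.
The theorem is stated and proved in~\S~\ref{sec:main}. A running example shows why its restrictions are needed.

\section{Port-Hamiltonian systems in implicit form} \label{sec:pH}

The setting is that of~\cite{castanos2015}. All data are $C^\infty$, a prime denotes the Jacobian with respect to the
state, and repeated indices $j,l$ are summed. A vector field $V$ acts on a scalar- or vector-valued function by
$V(F)=F'V$.

\subsection{The phase space}

Let $x=(r,p)\in\RE^{2n}$ collect positions and momenta. Let $H(r,p)$ be the energy and let $g:\RE^n\to\RE^k$ be the
constraint function, with Jacobian $G(r)$. We also write $g(x)$ for $g(r)$.

\begin{assumption} \label{ass:rank}
 $G(r)$ has rank $k$ whenever $g(r)=0$.
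\end{assumption}

\begin{assumption} \label{ass:convex}
 $\nabla_p^2H$ is positive definite everywhere.
\end{assumption}

Define the hidden constraint $f$, the matrix $A$ and the phase space $\LG$ by
\begin{displaymath}
 f := G\,\nabla_pH \;,\quad A := G\,(\nabla_p^2H)\,G^\top \;,\quad
 \LG := \{x \;|\; g(x)=0,\ f(x)=0\} \;.
\end{displaymath}
The matrix $A$ is positive definite wherever $G$ has rank $k$. Since $G$ and $G\nabla_p^2H$ have rank $k$ on $\LG$,
this set is a closed submanifold of $\RE^{2n}$. We use the forms $\theta:=p^\top\rd r$ and $\omega:=-\rd\theta$,
and keep the same symbols for their restrictions to $\LG$. The Hamiltonian vector field
$D_F:=(\nabla_pF,-\nabla_rF)$ of a function $F$ satisfies $\omega(D_F,\cdot)=\rd F$.

\subsection{The equations of motion}

Given an $n\times m$ matrix $U(r)$ and an input $u\in\RE^m$, the unconstrained vector field, the constrained vector
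field and the output are
\begin{equation} \label{eq:system}
 X := D_H+(0,Uu) \;,\quad X_g := X+\lambda_jD_{g^j} \ \text{ on } \LG \;,\quad y := U^\top\nabla_pH \;.
\end{equation}
Note that
\begin{equation} \label{eq:Xg}
 X(g)=f \quad\text{on all of } \RE^{2n} \;.
\end{equation}
Since $X_g(g)=f$ and $X_g(f)=X(f)-A\lambda$, there is exactly one $\lambda(x,u)$ for which $X_g$ is tangent to $\LG$,
and this is the multiplier meant in~\eqref{eq:system}. On $\LG$ we have $D_{g^j}(H)=-f^j=0$, and $\rd g^j$ vanishes on
tangent vectors. Therefore, on $\LG$,
\begin{equation} \label{eq:balance}
 X_g(H)=u_ly^l \;,\qquad \omega(X_g|_{u=0},\cdot)=\rd H \;.
\end{equation}

\subsubsection*{Example: A bead on a ring}
Take $n=2$, $H=\|p\|^2/2$, $g=(\|r\|^2-1)/2$ and $U=Jr$, where $J$ is the rotation by $\pi/2$. Then $\LG$ is the
cylinder $r=(\cos q,\sin q)$, $p=vJr$. On it $\omega=\rd q\wedge\rd v$, and the system reads $\dot q=v$,
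$\dot v=u$, $y=v$.

\subsection{Non affine inputs}

Discretization destroys affinity in $u$, so~\cite{castanos2015} works with a wider class of systems.

\begin{definition} \label{def:PH}
 A vector field $V(x,u)$ is \emph{port-Hamiltonian} if its drift $V|_{u=0}$ preserves $\omega$, that is,
 $\cL_{V|_{u=0}}\omega=0$. A \emph{Hamiltonian} for $V$ is a function $E(x)$ with $\omega(V|_{u=0},\cdot)=\rd E$.
 The associated \emph{outputs} are $Z^l(E)$, where
 \begin{equation} \label{eq:Z}
  Z^l(x,u) := \int_0^1\frac{\partial V}{\partial u_l}(x,\tau u)\,\rd\tau \;.
 \end{equation}
\end{definition}

A vector field that has a Hamiltonian $E$ is PH by Cartan's formula. It also satisfies the power balance
$V(E)=u_lZ^l(E)$, because $V=V|_{u=0}+u_lZ^l$ and the drift annihilates $E$ by the skew symmetry of $\omega$.

\section{Sampled-data models and their modified vector fields} \label{sec:methods}

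Under a zero-order hold the input is constant during each step. We treat it as a parameter and usually omit it
from the notation.

\subsection{Order and symmetry}

Let $V(x,u)$ be a vector field on $\cM=\RE^{2n}$ or $\cM=\LG$, with flow $\phi_t$. A \emph{method} is a map
$(x,u,h)\mapsto\psi_h(x)\in\cM$ that is defined and smooth on a neighborhood of $\{h=0\}$ in $\cM\times\RE^m\times\RE$.
It has \emph{order} $s\ge1$ if $\psi_h=\phi_h+\cO(h^{s+1})$. It is \emph{symmetric} if $\psi_{-h}\circ\psi_h=\id$ and
\emph{symplectic} if $\psi_h^*\omega=\omega$. Such estimates and identities are understood for small $|h|$, uniformly
for $(x,u)$ in any compact set.

\subsection{Modified vector fields}

The \emph{modified vector field} of a method of order $s$ is the formal series $\tilde V=\sum_{i\ge0}h^iV_i$
given by the following recursion~\cite{reich1999},~\cite[Chapter~IX]{hairer}. Put $V_0=V$. If the time-$h$ flow of
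$V_0+\dots+h^{i-1}V_{i-1}$ equals $\psi_h+\cO(h^{i+1})$, let $V_i$ be the coefficient of $h^{i+1}$ in $\psi_h$ minus
that flow. It is smooth in $(x,u)$, and it is tangent to $\cM$ because both maps take values in $\cM$. Adding
$h^iV_i$ to the vector field changes its time-$h$ flow by $h^{i+1}V_i+\cO(h^{i+2})$, so the recursion continues.
The definition of order and the Lie series of these flows give
\begin{equation} \label{eq:modified}
 \tilde V=V+\cO(h^s) \quad\text{and}\quad \psi_h^*=\exp(h\cL_{\tilde V}) \;,
\end{equation}
the latter as an identity between Taylor series in $h$ of differential forms. For a formal series, $\cO(h^s)$ means
that the coefficients of $1,h,\dots,h^{s-1}$ vanish identically. Definition~\ref{def:PH} applies to formal series
coefficient by coefficient. As in~\cite{castanos2015}, no convergence is asserted.

\section{The splitting method as a perturbed midpoint rule} \label{sec:main}

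A constraint impulse of size $a\in\RE^k$ is the map
\begin{displaymath}
 K_a(r,p) := (r,\,p-G(r)^\top a) \;,\qquad K_a\circ K_b=K_{a+b} \;.
\end{displaymath}
Let $\psi_h$ be a method of order $s\ge1$ for $X$. One step $x_1=\Psi_h(x_0)$ of the splitting method, from
$x_0\in\LG$, is
\begin{equation} \label{eq:method}
 z_0=K_a(x_0) \;,\quad z_1=\psi_h(z_0) \;,\quad x_1=K_b(z_1) \;,
\end{equation}
where $a$ and $b$ are required to make $x_1\in\LG$. In the notation of~\cite{castanos2015}, $a=h\nu/2$, $b=h\mu/2$
and $\Psi_h=\Psi_{H,u,g,h}$.

We first construct the projection. It sends a state to the state of least energy that an impulse can reach from it.

\begin{lemma} \label{lem:proj}
 There is an open set $W\supset\LG$, invariant under every $K_a$, on which the equation $f(K_cz)=0$ has a unique
 solution $c=c(z)$, and this solution is smooth. The map $\Pi(z):=K_{c(z)}z$ satisfies:
 \begin{itemize}
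  \item[(a)] $\Pi\circ K_a=\Pi$ for all $a$, and $\Pi=\id$ on $\LG$;
  \item[(b)] $\Pi(z)-z=\cO(\|f(z)\|)$ on compact subsets of $W$;
  \item[(c)] the vector field $Y:=X(\Pi)=\Pi'X$, defined on $W$, equals $X_g$ on $\LG$.
 \end{itemize}
\end{lemma}

\begin{proof}
 Where $G$ has rank $k$, the function $c\mapsto H(K_cz)$ has gradient $-f(K_cz)$ and positive definite Hessian
 $A(K_cz)$, so it has at most one critical point. Let $W$ be the set of $z$ at which $G$ has rank $k$ and this
 point exists. By the implicit function theorem, $W$ is open and $c$ is smooth. The invariance of $W$ and
 property~(a) follow from uniqueness and the group law. Property~(b) follows from
 $f(z)=\big(\int_0^1A(K_{\tau c(z)}z)\,\rd\tau\big)c(z)$, where the matrix is continuous and positive definite on $W$.
 By~(a), $\Pi'$ fixes the vectors tangent to $\LG$ and annihilates the $D_{g^j}$. Hence $X_g=\Pi'X_g=\Pi'X$ on $\LG$.
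\end{proof}

Next we check that~\eqref{eq:method} defines a method.

\begin{lemma} \label{lem:solve}
 For $(x_0,u)$ in a compact subset of $\LG\times\RE^m$ there is an $\varepsilon>0$ such that, for all small $h\ne0$,
 exactly one pair $(a,b)$ with $\|a\|<\varepsilon$ gives $x_1\in\LG$. This pair is smooth in $(x_0,u,h)$ and extends
 smoothly to $h=0$, where it vanishes.
\end{lemma}

\begin{proof}
 Impulses do not change $r$, so $g(x_1)=g(\psi_h(K_ax_0))$. This function vanishes at $h=0$. Its quotient by $h$ is
 therefore smooth, and by~\eqref{eq:Xg} the quotient equals $f(K_ax_0)$ at $h=0$. The latter vanishes at $a=0$, where
 its derivative in $a$ is the invertible matrix $-A(x_0)$. The implicit function theorem gives $a$. Then
 $z_1=x_0+\cO(h)$ lies in $W$, and $f(x_1)=0$ means that $b=c(z_1)$.
\end{proof}

From now on $\Psi_h$ denotes the method on $\LG$ given by this solution.

\begin{theorem}[{\cite[Theorem~4.2]{castanos2015}}] \label{thm:main}
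 Let $H$, $g$ and $U$ be smooth, let Assumptions~\ref{ass:rank} and~\ref{ass:convex} hold, and let $\psi_h$ be a method
 of order $s\ge1$ for $X$. With the conventions of \S~\ref{sec:methods}, the following statements hold.
 \begin{romannum}
  \item $\Psi_h$ preserves $g=0$ and $f=0$, and has order $\bs=\min(s,2)$ for $X_g$.
  \item If $\psi_h$ is symmetric, so is $\Psi_h$.
  \item Suppose that $\psi_h$ is symplectic for $u=0$, or merely that its modified vector field is PH. Then the formal
   modified vector field $\tilde X_g$ of $\Psi_h$ is PH. It has a formal Hamiltonian $\tilde H$, defined on all of $\LG$,
   and associated outputs $\tilde y^l$ such that
   \begin{displaymath}
    \tilde X_g(\tilde H)=u_l\tilde y^l \;,\quad \tilde H=H+\cO(h^\bs) \;,\quad \tilde y^l=y^l+\cO(h^\bs) \;.
   \end{displaymath}
 \end{romannum}
\end{theorem}

\begin{proof}
 (i) The constraints hold by Lemma~\ref{lem:solve}. If $\gamma$ is a trajectory of a vector field $V$ and $F$ is smooth,
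 Taylor's formula for $F\circ\gamma$ about $t=h/2$ gives
 \begin{equation} \label{eq:taylor}
  \begin{aligned}
   F(\gamma(h))-F(\gamma(0)) &= h\,V(F)(\gamma(h/2))+\cO(h^3) \;,\\
   F(\gamma(h))+F(\gamma(0)) &= 2F(\gamma(h/2))+\cO(h^2) \;.
  \end{aligned}
 \end{equation}
 Take $V=X$ and $\gamma(0)=z_0$, so that $\gamma(h)=z_1+\cO(h^{\bs+1})$, and put $w:=\gamma(h/2)$. All the points that
 occur below are within $\cO(h)$ of $x_0$, hence in a fixed compact subset of $W$.

 First let $F=g$. Since $g(z_0)=g(z_1)=0$ and $X(g)=f$, the first line of~\eqref{eq:taylor} gives $f(w)=\cO(h^\bs)$.
 By Lemma~\ref{lem:proj}(b), $\Pi(w)=w+\cO(h^\bs)$.

 Now let $F=\Pi$. Since $\Pi(z_0)=x_0$ and $\Pi(z_1)=x_1$ by Lemma~\ref{lem:proj}(a), the two lines give
 \begin{displaymath}
  x_1-x_0=hY(w)+\cO(h^{\bs+1}) \;,\qquad \frac{x_0+x_1}{2}=\Pi(w)+\cO(h^2)=w+\cO(h^\bs) \;.
 \end{displaymath}
 Eliminating $w$, we obtain the implicit midpoint rule for $Y$, up to a small defect:
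 \begin{equation} \label{eq:midpoint}
  x_1=x_0+hY\Big(\frac{x_0+x_1}{2}\Big)+\cO(h^{\bs+1}) \;.
 \end{equation}
 By Lemma~\ref{lem:proj}(c), the exact constrained trajectory from $x_0$ is a trajectory of $Y$. Its value $\hat x_1$ at
 time $h$ therefore also satisfies~\eqref{eq:midpoint}, by~\eqref{eq:taylor} with $V=Y$ and $F=\id$. Subtraction yields
 $\|x_1-\hat x_1\|\le C|h|\,\|x_1-\hat x_1\|+\cO(h^{\bs+1})$, and so $x_1-\hat x_1=\cO(h^{\bs+1})$.

 (ii) If $\psi_h$ is symmetric, reading~\eqref{eq:method} backwards gives $x_0=K_{-a}(\psi_{-h}(K_{-b}x_1))$. Here
 $x_0\in\LG$ and $b=\cO(h)$. The uniqueness in Lemma~\ref{lem:solve}, applied at $x_1$ with step $-h$, shows that
 $\Psi_{-h}(x_1)=x_0$.

 (iii) Set $u=0$ and regard $z_0$, $z_1$ and $x_1$ as functions of $x_0\in\LG$. An impulse of size $a$ changes
 $\theta=p^\top\rd r$ by $-a_j\,\rd g^j$, even if $a$ depends on the state. Both impulses in~\eqref{eq:method} occur
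 within $g=0$, so $z_0^*\theta=\theta$ and $x_1^*\theta=z_1^*\theta$. Thus, on $\LG$,
 \begin{equation} \label{eq:theta}
  \Psi_h^*\theta-\theta=z_0^*(\psi_h^*\theta-\theta) \;.
 \end{equation}
 Under either hypothesis the Taylor series of $\psi_h^*\omega-\omega$ vanishes; for the second one,
 use~\eqref{eq:modified}. The Taylor coefficients of $\psi_h^*\theta-\theta$ are then closed one-forms on $\RE^{2n}$,
 hence exact, and the constant term is zero. Pull-back commutes with $\rd$, so~\eqref{eq:theta}
 and~\eqref{eq:modified} give
 \begin{displaymath}
  (e^{h\cL}-1)\theta=h\,\rd S \;,\qquad \cL:=\cL_{\tilde X_g} \;,
 \end{displaymath}
 for a formal series $S$ of functions on $\LG$. Apply $\beta(h\cL)$, where $\beta$ is the power series of $t/(e^t-1)$.
 As $\cL$ commutes with $\rd$, the result is $\cL\theta=\rd(\beta(h\cL)S)$. By Cartan's formula,
 \begin{displaymath}
  \omega(\tilde X_g,\cdot)=\rd\big(\theta(\tilde X_g)\big)-\cL\theta=\rd\big(\theta(\tilde X_g)-\beta(h\cL)S\big) \;.
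 \end{displaymath}
 Every coefficient $V_i$ of $\tilde X_g|_{u=0}$ thus satisfies $\omega(V_i,\cdot)=\rd H_i$ for a function $H_i$ on $\LG$.
 By~(i) and~\eqref{eq:modified}, $\tilde X_g=X_g+\cO(h^\bs)$. In view of~\eqref{eq:balance} we may take $H_0=H$ and $H_i=0$
 for $0<i<\bs$. Then $\tilde H:=\sum_ih^iH_i=H+\cO(h^\bs)$ is a Hamiltonian for $\tilde X_g$. As noted after
 Definition~\ref{def:PH}, it follows that $\tilde X_g$ is PH and satisfies the power balance.

 Finally, let $u$ be arbitrary and put $P:=\tilde X_g(\tilde H)$. By~\eqref{eq:balance},
 $P=X_g(H)+\cO(h^\bs)=u_ly^l+\cO(h^\bs)$. This is an identity between coefficients, so it may be differentiated in $u$.
 Since $\tilde H$ and $y$ do not depend on $u$, formula~\eqref{eq:Z} gives
 $\tilde y^l=\int_0^1(\partial P/\partial u_l)(x,\tau u)\,\rd\tau=y^l+\cO(h^\bs)$.
\end{proof}

\begin{remark}
 If $\psi_h$ is symplectic for $u=0$, the exterior derivative of~\eqref{eq:theta} shows that $\Psi_h$ is exactly
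 symplectic for $u=0$, and not only formally so. Also, in part~(iii), truncating $\tilde X_g$ and $\tilde H$ after the
 term $h^N$ gives a genuine PH system on $\LG$ whose time-$h$ flow is $\Psi_h+\cO(h^{N+2})$.
\end{remark}

\begin{remark}
 The modified system can be written in the implicit form used in~\cite{castanos2015}. For $i\ge1$, extend $H_i$ smoothly
 to $\RE^{2n}$ and replace it by $H_i\circ\Pi$. At points of $\LG$, the covector $\omega(V_i,\cdot)-\rd H_i$ then vanishes
 on $T(\LG)$ and on the $D_{g^j}$. These vectors span $\ker\rd g$ because $A$ is invertible, so the covector is a
 combination of the $\rd g^j$. Hence $\tilde X_g=D_{\tilde H}+u_lZ^l+\tilde\lambda_jD_{g^j}$ on $\LG$, for a formal
 series $\tilde\lambda$.
\end{remark}

\subsection*{Example: A bead on a ring (continued)}

Let $\psi_h$ consist of the update $p\mapsto p+\frac h2uJr$, a free flight $r\mapsto r+hp$, and the first update again.
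With $\bar v:=v_0+hu/2$, the new position in~\eqref{eq:method} is $(1-ha)r_0+h\bar vJr_0$, so the constraint reads
$1-ha=\pm\sqrt{1-h^2\bar v^2}$. Lemma~\ref{lem:solve} selects the positive sign, which gives
\begin{displaymath}
 q_1=q_0+\arcsin(h\bar v) \;,\qquad v_1=v_0+hu \;.
\end{displaymath}
The modified Hamiltonian and output are
\begin{displaymath}
 \tilde H=\frac{v^2}{2}+\frac{h^2v^4}{24}+\cO(h^4) \;,\qquad \tilde y=v+\frac{h^2v^3}{6}+\cO(h^4) \;.
\end{displaymath}

Three features of the theorem are visible here. First, the step has two solutions when $|h\bar v|<1$ and none when
$|h\bar v|>1$, so the choice of the small impulse and the restriction to compact sets are both necessary. Second, for
$u=0$ the map $\psi_h$ is the exact unconstrained flow, yet the error in $q_1$ is $h^3v_0^3/6+\cO(h^5)$. The bound two on
the order therefore cannot be raised. Third, the vector field $\partial/\partial v$ preserves $\omega$ but has no
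Hamiltonian on the cylinder. Symplecticity of $\Psi_h$ alone would thus yield $\tilde H$ only locally, which is why
the proof follows $\theta$ instead of $\omega$.

\section{Conclusions}

The accuracy of the splitting method rests on two observations. An unconstrained step that begins and ends on $g=0$
satisfies the hidden constraint at its midpoint up to $\cO(h^\bs)$, and the projection $\Pi$ is unaffected by the impulses.
Together they give the perturbed midpoint rule~\eqref{eq:midpoint}, from which the order is read off. Symmetry follows
from the uniqueness of the small impulses. The PH structure of the formal modified system follows from the invariance of
$p^\top\rd r$ under impulses applied on $g=0$, and the estimate for the output from the power balance.

\end{document}
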